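# Sharp rates for the noise level in Gaussian mixtures with uniform noise and many components, with and without separation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a univariate Gaussian mixture with a uniform noise component, narrow Gaussian components can imitate the noise. We determine how precisely the noise level can be learned despite this, and how much a separation constraint helps. The $n$ observations come from a fixed member of the model with noise level in $(0,1)$. Confidence intervals must be valid uniformly over the model with about $c\log^2 n$ Gaussian components. Let $c_1=2/\pi^2$. For $c<c_1$ the shortest attainable length is $n^{-\rho+o(1)}$. Without separation $\rho=(1-\sqrt{c/c_1})/2$. With separation $\rho=\min\{1/2,\,1-\sqrt{c/c_2}\}$, where $c_2=0.2268\ldots$ is explicit and does not depend on the separation constant. For $c>c_1$ the data cannot be distinguished from noise-free data in either model. The proofs rest on a sharp count of the Gaussian components needed to produce a jump on a positive background.

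**Keywords** Mixture models · Noise component · Separation constraint · Honest confidence intervals · Root-exponential approximation · Heat equation

## 1 Introduction

Banfield and Raftery (1993) added a uniform component to a Gaussian mixture in order to absorb atypical observations. Coretto and Hennig (2011) estimated its support by maximum likelihood (ML). Coretto (2022) added a separation constraint, which keeps all Gaussian components on one side of that support, and proved consistency when their number $G$ is fixed and known.

The last paper also uses the model semiparametrically, with $G$ chosen from the data. In its experiments, plain Gaussian mixtures fit large samples with uniform noise well, at the price of more components. This raises two questions. How large can $G$ be before the data no longer determine the noise level? And what does the separation constraint contribute until then?

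We answer both for confidence intervals that are valid over the whole model, with length measured at a fixed distribution that contains noise. The critical number of components is $(2/\pi^2)\log^2n$, with or without separation. Below it the two models differ. Without separation the rate exponent decreases continuously from $1/2$ to $0$. With separation it stays at $1/2$ up to about $0.0567\log^2n$ components, then decreases to about $0.0549$, and jumps to $0$ at the critical number.

The existing consistency theory for this model treats $G$ as fixed, as do Tanaka and Takemura (2006). Patra and Sen (2016) give confidence bounds for a contamination proportion when the background is known. Genovese and Wasserman (2000) let the number of Gaussian components grow, but study the density and not the weight of a distinguished component.

The closest mathematical work is in approximation theory. Root-exponential rates at a singularity go back to Newman (1964). Ma et al. (2024) determine, up to constant factors, how many components of a common variance are needed to approximate classes of Gaussian location mixtures. Darrow (2026) approximates piecewise analytic functions in the uniform norm by $k$ Gaussians with free centres, free widths and *signed* weights. He obtains the sharp exponent $\pi(\sum_i m_i^{-1})^{-1/2}\sqrt k$, where $m_i$ is the order of the first unmatched derivative at the $i$-th join. Our problem involves jumps, positive weights and a constraint on the locations, and its constants depend on how much background density is available near a jump.

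Several of our tools are borrowed. The confidence interval is a neighbourhood procedure in the sense of Donoho (1988). The lower bound combines the alternation argument of de la Vallée Poussin with Sturm's counting of zeros for the heat equation, which Kalai et al. (2010) applied to Gaussian mixtures. Heat potentials and space-time Brownian motion are used by Nguyen and Nguyen (2026) to study identifiability.

Section 2 fixes the model. Section 3 states the statistical results, and Sect. 4 the approximation results behind them. Section 5 concludes. All proofs are in the Appendix.

## 2 Gaussian mixtures with uniform noise and growing order

Let $\phi(x;\mu,\sigma)$ be the normal density with mean $\mu$ and standard deviation $\sigma$, and let $\varphi=\phi(\cdot;0,1)$. The model is

$$f(x;\theta)=\pi_0\frac{I_{[\beta_1,\beta_2]}(x)}{\beta_2-\beta_1}+\sum_{j=1}^{G}\pi_j\phi(x;\mu_j,\sigma_j),\tag{1}$$

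with nonnegative proportions summing to one. The *noise level* is $\pi_0$.

Fix $d\in(0,1)$, $\pi_{\max}\in(0,1)$ and $\gamma>0$. The *free* space $\Theta_n^{F}$ contains all parameters with at most $G_n$ Gaussian components, $\pi_0\le\pi_{\max}$, and all component standard deviations at least $\exp(-n^d)$. The *separated* space $\Theta_n^{S}$ of Coretto (2022) is the subset on which

$$\mu_j+\gamma\sigma_j\le\beta_1\quad\text{for all }j\ge1.\tag{RS}$$

Noise in the left tail is covered by reflection. We write $\Theta_n$ for either space.

**Assumption 1** The ratio $G_n/\log^2n$ tends to $c\in[0,\infty)$. The sample is iid from $f=f(\cdot;\theta)$, where $\theta$ is fixed, has $\pi_0>0$, and lies in $\Theta_n$ for all large $n$.

We write $f=q+hI_{[\beta_1,\beta_2]}$, where $q$ is the Gaussian part. Define

$$\lambda=\Big\{\max_{0<t<\pi/4}t(1-\tan^2t)\Big\}^{-1}=2.8507\ldots,\qquad c_1=\frac2{\pi^2}=0.2026\ldots,\qquad c_2=\frac{\lambda}{4\pi}=0.2268\ldots$$

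For $c<c_1$ put

$$\rho(c)=\begin{cases}\tfrac12\big(1-\sqrt{c/c_1}\big)&\text{for }\Theta_n^F,\\[3pt] \min\big\{\tfrac12,\ 1-\sqrt{c/c_2}\big\}&\text{for }\Theta_n^S.\end{cases}\tag{2}$$

Throughout, $L=\log n$ and $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Primes mark competing parameters and densities, and $C$ is a constant that may change from line to line. A *mixture* is a finite combination of normal densities with positive weights, not necessarily of total mass one. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## 3 Estimation of the noise level

Fix $\alpha\in(0,1/2)$. Random intervals $\mathcal I_n$ are *honest* if

$$\liminf_n\ \inf_{\theta'\in\Theta_n}\Pr\nolimits_{\theta'}\{\pi_0'\in\mathcal I_n\}\ge1-\alpha .$$

Let $\mathbb P_n$ be the empirical measure. Let $\mathcal I_n^*$ be the convex hull of the noise levels of all $\theta'\in\Theta_n$ such that

$$\big|\sqrt{\mathbb P_n(B)}-\sqrt{P_{\theta'}(B)}\big|\le L/\sqrt n\quad\text{for every interval }B.\tag{3}$$

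**Proposition 1** *Under Assumption 1 the intervals $\mathcal I^*_n$ are honest, and the following hold for every $\varepsilon>0$.*

1. *If $c<c_1$, the length of $\mathcal I_n^*$ is at most $n^{-\rho(c)+\varepsilon}$ with probability tending to one.*
2. *If $c<c_1$, every honest $\mathcal I_n$ has length at least $n^{-\rho(c)-\varepsilon}$ with probability at least $1-2\alpha-o(1)$.*
3. *If $c>c_1$, every honest $\mathcal I_n$ contains $[0,\pi_0]$ with probability at least $1-2\alpha-o(1)$.*

This follows from a deterministic statement. Call a sequence of densities $f'$ *close* to $f$ if, uniformly in $\delta\in(0,1]$,

$$\operatorname{Leb}\{|f'-f|>\delta\}\le n^{-1+o(1)}\delta^{-2}.\tag{4}$$

Since $f$ is bounded, $H^2(f',f)\le n^{-1+o(1)}$ implies (4).

**Proposition 2** *Let Assumption 1 hold.*

1. *If $c<c_1$, and $\theta'\in\Theta_n$ is a sequence whose densities are close to $f$, then $|\pi_0'-\pi_0|\le n^{-\rho(c)+o(1)}$.*
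2. *If $c<c_1$ and $b>\rho(c)$, there is a sequence $\theta'\in\Theta_n$ with $nH^2(f',f)\to0$ and $\pi_0-\pi_0'\ge n^{-b}$ for large $n$.*
3. *If $c>c_1$, there is a sequence $\theta'\in\Theta_n$ with $nH^2(f',f)\to0$ and $\pi_0'=0$.*

**Remark 1** The regimes correspond to different competitors. In the free model, Gaussian components replace a thin horizontal layer of the uniform density. Constraint (RS) prevents this, because no component can approach $\beta_2$. The components can still replace a thin vertical slice next to $\beta_1$, provided that $\beta_1$ moves to the right. Beyond $c_1$ they replace the whole uniform component, and (RS) becomes void.

Proposition 2 also applies to the constrained ML estimator.

**Proposition 3** *Let Assumption 1 hold with $c<c_1(1-d)^2$. Suppose that $\hat\theta_n\in\Theta_n$ has likelihood at least that of $\theta$. For every $\varepsilon>0$, with probability tending to one,*

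$$|\hat\pi_0-\pi_0|\le n^{-(1-d)\rho(c/(1-d)^2)+\varepsilon}.$$

The exponent tends to $\rho(c)$ as $d\downarrow0$. We do not claim that it is sharp for fixed $d$.

## 4 Imitating a jump with Gaussian components

The constants $c_1$ and $c_2$ come from two constructions. In this section $n\to\infty$ is a real parameter.

**Proposition 4** *Let $\varepsilon>0$. Consider either (a) the density $f$ of Assumption 1 and $\bar c=c_1$, or (b) $f=I_{[0,1]}$ and $\bar c=c_2$. For large $n$ there is a mixture $g$ with at most $(\bar c+\varepsilon)L^2$ components, all with $\sigma_j\ge n^{-2}$, such that*

$$\|g-f\|_2\le n^{-1/2+o(1)}.$$

*The integral of $|g-f|$ outside a fixed compact interval is negligible. In case (b), all components satisfy $\mu_j+\gamma\sigma_j\le1$.*

In case (b) the components must lie many standard deviations inside the support, so that little mass crosses the edge. In case (a) more mass may cross, because a second family of components, taken out of the background, compensates for it. This turns out to be cheaper.

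The converse must therefore account for the available background. Call $|\mu_j|+\sigma_j$ the *size* of a component, and put

$$\psi(s)=\min\Big\{\lambda,\ \frac8\pi\Big(1+\frac65s\Big)\Big\}.$$

**Proposition 5** *Fix $b,u\ge0$ and $0<y_1<y_2<1-2b$. For each $n$, let $g$ be a mixture of mass at most one with $O(L^2)$ components, and let $h\ge n^{-b}$. Let $p$ be analytic on the unit disc and real on the real axis, with $|p-p(0)|\le C$. Suppose that, uniformly in $\delta\in(0,1]$,*

$$\operatorname{Leb}\big\{|x|\le n^{-y_1}:|g-p-hI_{(0,\infty)}|>\delta\big\}\le n^{-1+o(1)}\delta^{-2}+n^{-y_2}.\tag{5}$$

*Suppose also that the sum $g^{\rm out}$ of the components of size greater than $n^{-y_1}$ satisfies*

$$p-g^{\rm out}\le n^{-u+o(1)}\quad\text{on }[-n^{-y_1},0].\tag{6}$$

*Then, with $s=2(u-b)_+/(1-y_1)$, the number of components with size in $(n^{-y_2},n^{-y_1}]$ is at least*

$$\Big\{\frac{\psi(s)}{4\pi}\int_{y_1}^{y_2}(1-2b-y)\,dy-o(1)\Big\}L^2 .$$

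**Remark 2** Parts 1 and 3 of Proposition 2 determine how well plain Gaussian mixtures fit (1) when $0<\pi_0<1$. Over Gaussian mixture densities $g$ with at most $k$ components,

$$\inf_g H^2(g,f)=\exp\big\{-(\pi+o(1))\sqrt{k/2}\big\}.$$

## 5 Conclusions and final remarks

For $0<c<c_1$, the separation constraint shortens honest intervals for the noise level by a power of $n$. It does not increase the critical number of components beyond which the noise can be explained away. Neither conclusion depends on $\gamma>0$.

The results are asymptotic. The $o(1)$ terms depend on $\theta$ and may decay very slowly when $q(\beta_2)$ is tiny, so the constants are not finite-sample tuning rules. We have not treated $c=c_1$. Nor have we treated the worst-case length over true parameters whose own order grows with $n$, which leads to approximation with signed weights.

## Appendix: Proofs of statements

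Propositions 1 and 3 are deduced from Proposition 2, which is deduced from Propositions 4 and 5.

We use the following result of Kalai et al. (2010): a nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros. A bound on the number of sign changes is preserved by pointwise limits. Exponentials are limits of multiples of normal densities. A polynomial $P$ of degree $D$ is the limit of $P((e^{\eta x}-1)/\eta)$ as $\eta\to0$. Hence:

**(Z)** *A linear combination of $m$ normal densities and a polynomial of degree at most $D$ has at most $2(m+D)$ sign changes.*

### Proof of Proposition 1

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) imply the following for any sampling law $P$. With probability at least $1-1/n$, we have $|\sqrt{\mathbb P_n(B)}-\sqrt{P(B)}|\le C\sqrt{L/n}$ for all intervals $B$, where $C$ is absolute. Thus $\mathcal I_n^*$ is honest.

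Suppose that $\theta$ and $\theta'$ both satisfy (3), and put $\eta=2L/\sqrt n$. Apply (Z) on each of the pieces into which the four endpoints cut the line. Up to null sets, $\{f'-f>\delta\}$ and $\{f-f'>\delta\}$ are then unions of $O(L^2)$ intervals. For each such interval $B$,

$$\delta|B|\le|P_{\theta'}(B)-P_\theta(B)|\le C\eta\sqrt{|B|}+\eta^2,$$

so $|B|\le C\eta^2\delta^{-2}$. This proves (4). Part 1 follows by applying Proposition 2 to a nearly worst $\theta'$ for each $n$.

If $nH^2(f',f)\to0$, the total variation distance between the two laws of the sample tends to zero. Under $\theta$, an honest interval therefore contains both $\pi_0$ and $\pi_0'$ with probability at least $1-2\alpha-o(1)$. This gives parts 2 and 3. ∎

### Proof of Proposition 2

Steps 1–4 prove part 1. They do not use the scale bound or the integrality of $n$, and we pass to subsequences freely.

*Step 1: net jumps.* Write $f'=g+h'I_{[\beta_1',\beta_2']}$. Then $f'-f=g-q-\Upsilon$. The step function $\Upsilon\le h$ has jumps $h,-h,-h',h'$ at $\beta_1,\beta_2,\beta_1',\beta_2'$.

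Assume that $h'$ converges in $[0,\infty]$, and that

$$e(\beta,\beta^*)=\lim\min\{1,\ L^{-1}\log_+(1/|\beta-\beta^*|)\}$$

exists for every pair of these four points. For $0\le y<1$, the relation $e>y$ is an equivalence. The sum of the jumps in the class of $\beta$ is called its *net jump at level $y$*.

Let $[y_1,y_2]\subset(0,1)$ contain no value of $e$. On $|x-\beta|\le n^{-y_1}$, outside an interval of length $n^{-y_2}$, $\Upsilon$ coincides with a function whose only jump is the net jump at $\beta$. Translate $\beta$ to $0$, and reflect if that jump is negative. Then (5) holds with $p$ equal to $q$ plus the lower of the two values, and (6) holds with $u=0$. Since $\psi(0)=8/\pi$ by Lemma 1 below, summing Proposition 5 over such intervals gives:

**(∗)** *Suppose that the net jump at $\beta$ has modulus at least $n^{-b-o(1)}$ at all levels in $(y_0,1-2b)$, where $0\le y_0<1-2b$. For each $\eta>0$ there is $y>y_0$ such that eventually at least $\{c_1(1-2b-y_0)^2/2-\eta\}L^2$ components of $g$ have means within $n^{-y}$ of $\beta$.*

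*Step 2: consistency.* Put $e_j=e(\beta_j,\beta_j')$. We claim that $e_1>0$, $e_2>0$ and $h'\to h$.

Otherwise the net jumps of $\beta_1$ and $\beta_2$ at level $0$ do not both tend to zero. All jumps sum to zero, so at least two classes at level $0$ have net jumps with nonzero limits. When such a class splits at a higher level, one of its parts again has a nonzero limit. Following these parts gives two points, in different classes at level $0$, to which (∗) applies with $b=y_0=0$. Hence $c\ge c_1$, a contradiction.

It follows that

$$|\pi_0'-\pi_0|\le C\big(|h'-h|+n^{-e_1+o(1)}+n^{-e_2+o(1)}\big).\tag{7}$$

*Step 3: the free model.* If $e_j<1$, apply (∗) at $\beta_j$ and at $\beta_j'$, with $b=0$ and $y_0=e_j$. This gives $c\ge c_1(1-e_j)^2$, so $e_j\ge2\rho(c)$.

If $|h'-h|\ge n^{-b}$ with $b<1/2$, apply (∗) at $\beta_1$ and $\beta_2$ with $y_0=0$. This gives $c\ge c_1(1-2b)^2$, so $b\ge\rho(c)$. Now use (7).

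*Step 4: the separated model.* No mean exceeds $\beta_1'$, which tends to $\beta_1$. Hence (∗) at $\beta_2$ forces $e_2=1$ and $|h'-h|\le n^{-1/2+o(1)}$.

It remains to bound $e=e_1$, and we may assume $e<1$. By (∗) at $\beta_1$, we must have $\beta_1<\beta_1'$. Put $\ell=\beta_1'-\beta_1=n^{-e+o(1)}$.

Let $g^{\rm far}$ be the sum of the components with $\mu_j\le\beta_1-\ell$. By (4) there is a point $x^*\in[\beta_1'+L\ell,\beta_1'+2L\ell]$ with

$$|g(x^*)-q(x^*)|\le n^{-(1-e)/2+o(1)}.$$

By (RS), components outside $g^{\rm far}$ have $\sigma_j\le2\ell/\gamma$, so they are negligible at $x^*$. Moreover, $g^{\rm far}$ is nonincreasing on $[\beta_1-\ell,\infty)$ and $q$ is Lipschitz. Therefore

$$q-g^{\rm far}\le n^{-u+o(1)}\ \text{ on }[\beta_1-\ell,\beta_1'+\ell],\qquad u=\min\{e,(1-e)/2\}.$$

The lower values of $\Upsilon$ at $\beta_1$ and $\beta_1'$ are $0$ and $h-h'$. Thus (6) holds with this $u$ at both points whenever $y_1>e$. Apply Proposition 5 at both, and let $b\downarrow0$, $y_1\downarrow e$ and $y_2\uparrow1$. We obtain

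$$c\ge\frac{\psi(s)}{4\pi}(1-e)^2,\qquad s=\min\Big\{1,\frac{2e}{1-e}\Big\}.$$

If $\psi(s)<\lambda$, then $s<1/9$ by Lemma 1, so $e<1/19$. In that case $c\ge c_1(1-e)(1+7e/5)\ge c_1$, which is excluded. Hence $c\ge c_2(1-e)^2$, and (7) completes part 1.

*Step 5: competitors.* It suffices to treat $b$ arbitrarily near $\rho(c)$, and to obtain a difference of order $n^{-b}$.

If $\rho(c)=1/2$, decrease $\pi_0$ by $n^{-b}$ and rescale the other proportions. Then $|f'/f-1|\le Cn^{-b}$, which is enough.

Otherwise take $\rho(c)<b<1/2$ and a small $\varepsilon>0$. In the free model, take $g$ from Proposition 4(a) with $n^{1-2b+\varepsilon}$ in place of $n$, and put

$$\bar f=(1-n^{-b})f+n^{-b}g.$$

In the separated model, take $g$ from Proposition 4(b) with $n^{1-b+\varepsilon}$ in place of $n$. With $\ell=n^{-b}$, put

$$\bar f(x)=q(x)+h\,g\big((x-\beta_1)/\ell\big)+hI_{[\beta_1+\ell,\beta_2]}(x).$$

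This function satisfies (RS).

In both cases, by (2), $\bar f$ has at most $G_n$ Gaussian components if $\varepsilon$ is small. Also $\|\bar f-f\|_2^2=o(1/n)$. Since $f$ is bounded below on compact sets and the remaining $L^1$ error is negligible, $H^2(\bar f,f)=o(1/n)$. Consequently $\int\bar f=1+o(n^{-1/2})$. Normalizing $\bar f$ gives a member of $\Theta_n$ that proves part 2.

For part 3, use the first construction with $b=0$. The uniform component then has weight zero and can be placed so that (RS) holds. ∎

### Proof of Proposition 3

With probability tending to one, the sample lies in $[-n,n]$. On this interval we bound each model density $f'$ by a function $U\ge f'$ with $\int(U-f')\le n^{-2}$, as follows.

Discard Gaussian components with $\sigma_j>n^4$ or $|\mu_j|>n^5$. Round the parameters of the others to a grid of mesh $\exp(-3n^d)$. On the same grid, round the height of the uniform part upwards and its support within $[-n,n]$ outwards. Finally add $2n^{-4}$. This produces $\exp\{O(G_nn^d)\}$ functions $U$.

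We now use the bracketing argument of Wong and Shen (1995). By Markov's inequality and a union bound, with probability tending to one all $U$ satisfy

$$\tfrac12\sum_i\log(U/f)(X_i)\le n\log\int\sqrt{Uf}+O(G_nn^d).$$

For the function $U$ attached to $\hat f=f(\cdot;\hat\theta_n)$, the left side is nonnegative, while $\int\sqrt{Uf}\le1-H^2(\hat f,f)/2+1/n$. Hence $H^2(\hat f,f)=O(G_nn^{d-1})$. Apply part 1 of Proposition 2 with $n^{1-d}$ in place of $n$. ∎

### Proof of Proposition 4

For $0\le t<\pi/4$ let $J(t)=\sin^2t/\cos2t$, so that $\lambda=\min_t\{1+J(t)\}/t$. In this proof put

$$W=L^{3/4},\qquad M=\lfloor L/W\rfloor-1,\qquad T_i=L^{-1/10}e^{-iW},\qquad\Lambda_i=(L-iW)/2$$

for $0\le i\le M$. Then $T_i^{1/2}e^{-\Lambda_i}\le n^{-1/2}$, $T_M=n^{-1+o(1)}$ and $\sum_i\Lambda_iW\sim L^2/4$.

*Step 1: discretization.* A *piece* of index $i$ and slope $\xi$, where $\xi^2\le L$, is a function

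$$\int F(y)\,d\nu(y),\qquad F(y)=\phi(\cdot;\xi e^y,e^y).$$

Here $\nu\ge0$ has mass at most $T_in^{o(1)}$. It is carried by an interval of length $W_1\le W+\log2L$ on which $e^y=T_in^{o(1)}$.

Fix $t\in(0,\pi/4)$. We claim that a piece can be replaced, with $L^2$ error $n^{-1/2+o(1)}$, by one whose measure has the same mass and at most

$$(1+o(1))\frac{\omega W}{2\pi}+1,\qquad\omega=\frac{\Lambda_i+\xi^2J(t)/2}{t},\tag{8}$$

atoms, all in the same interval.

The $L^2$-valued function $F$ is analytic for $|\operatorname{Im}y|<\pi/4$. Completing the square gives

$$\|F(y)\|_2\le Ce^{-\operatorname{Re}y/2}e^{\xi^2J(t)/2}\quad\text{for }|\operatorname{Im}y|\le t.$$

Enlarge the interval by $L^{2/3}$ on each side, and convolve its indicator with $\varphi$. Multiply $F$ by this entire function and periodize with period $\Pi=W_1+2L^{2/3}$. On the original interval the result differs negligibly from $F$.

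By a contour shift, its Fourier coefficient at frequency $\omega'$ has norm at most $T_i^{-1/2}n^{o(1)}e^{\xi^2J(t)/2-t|\omega'|}$. So on that interval $F$ is within $T_i^{-1/2}e^{-\Lambda_i}n^{o(1)}$ of a trigonometric polynomial of degree $N=\lfloor\omega\Pi/2\pi\rfloor$.

Let $\bar y$ be the midpoint and $z=\tan\{\pi(y-\bar y)/\Pi\}$. Such a trigonometric polynomial is an algebraic polynomial in $z$ of degree at most $2N$, divided by $(1+z^2)^N$. Gauss quadrature with $N+1$ nodes for the measure $(1+z^2)^{-N}d\nu$ integrates it exactly and has positive weights. This proves the claim.

In Steps 2 and 3 we construct continuous Gaussian mixtures $m=m_{\rm in}+m_{\rm out}$ such that

$$\|m-a-I_{(0,\infty)}\|_{L^2[-1,1]}\le n^{-1/2+o(1)}.\tag{9}$$

The part $m_{\rm in}$ will be a sum of pieces whose components have $|\mu|\le2T_0$ and $n^{-2}\le\sigma\le L^{-0.55}$. The part $m_{\rm out}$ will have mass at most $n^2$ and components with $\sigma\ge L^{-0.6}$.

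*Step 2: a fixed background $a>0$.* Let $\xi=L^{0.45}$ and $E_\pm(z)=\varphi(z-\xi)\pm\varphi(z+\xi)$. Put

$$B_+(\kappa)=\int_0^\infty\{E_+(z)-E_+(0)I_{(0,1)}(z)\}z^{-1-\kappa}dz,\qquad B_-=\int_0^\infty E_-(z)\frac{dz}z .$$

Both are asymptotic to $1/\xi$, uniformly for $0\le\kappa\le L^{-2}$. Since $E_+(0)=o(L^{-3})$, we can choose $\kappa\in(0,L^{-2})$ with $\kappa B_+(\kappa)=E_+(0)$. For $0<|x|\le1$, the substitution $z=|x|/\sigma$ then gives

$$\int_0^nE_+(x/\sigma)(\sigma/n)^\kappa\frac{d\sigma}\sigma=B_+(\kappa)+O(n^{-2}),\qquad\int_0^nE_-(x/\sigma)\frac{d\sigma}\sigma=B_-\operatorname{sign}x+O(n^{-1}).$$

Define

$$m(x)=\int_{T_M/\xi}^n\Big\{\frac{a+1/2}{B_+(\kappa)}(\sigma/n)^\kappa E_+(x/\sigma)+\frac{E_-(x/\sigma)}{2B_-}\Big\}\frac{d\sigma}\sigma .$$

The coefficient of $\phi(x;\pm\xi\sigma,\sigma)\,d\sigma$ is $\xi\{a+\frac12\pm\frac12+o(1)\}$, which is positive. The omitted range of $\sigma$ contributes at most $C(\xi T_M)^{1/2}$ in $L^2$. Thus (9) holds.

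Let $m_{\rm in}$ be the part with $|\mu|\le T_0$. It consists of two pieces of each index $1,\dots,M$. By (8), they need $\{1/(4\pi t)+o(1)\}L^2$ components. The constant tends to $c_1/2$ as $t\uparrow\pi/4$.

*Step 3: no background, $a=0$.* Let $\xi_i=\sqrt{2\Lambda_i}$. Let $Y_i$ have density $z_i^{-1}y^{-1}\phi(y;1,1/\xi_i)$ on $[1/L,2]$, where the normalizing constant $z_i$ tends to one. For functions $p$ supported in $(0,\infty)$, define $\mathcal A_ip(x)=\mathrm E\,p(x/Y_i)$ and

$$\mathcal M_ip(x)=z_i^{-1}\int_0^\infty p(\mu)\phi(x;\mu,\mu/\xi_i)\,d\mu=z_i^{-1}\int_{\mathbb R}p(x/y)\,\phi(y;1,1/\xi_i)\frac{dy}{|y|}.$$

Minkowski's inequality gives

$$\|\mathcal M_ip-\mathcal A_ip\|_2\le C\sqrt L\,e^{-\Lambda_i}\|p\|_2.\tag{10}$$

Put

$$p_0=I_{(0,\infty)}-\mathcal A_1I_{(0,T_0]},\qquad p_i=\mathcal A_{i-1}I_{(0,T_{i-1}]}-\mathcal A_{i+1}I_{(0,T_i]}\quad(1\le i<M).$$

These functions take values in $[0,1]$. The support of $p_0$ lies in $[T_0/L,\infty)$, and that of $p_i$ in $[T_i/L,2T_{i-1}]$. The operators $\mathcal A_i$ commute, so the following sum telescopes:

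$$\sum_{i<M}\mathcal A_ip_i=I_{(0,\infty)}-\mathcal A_{M-1}\mathcal A_MI_{(0,T_{M-1}]}.$$

The last term has $L^2$ norm at most $n^{-1/2+o(1)}$.

Set $p_0$ to zero beyond $L$, which does not change $\mathcal A_0p_0$ on $[-1,1]$. By (10), $m=\sum_{i<M}\mathcal M_ip_i$ satisfies (9).

Let $m_{\rm in}$ be its part with $\mu\le2T_0$. It consists of one piece of each index $i<M$, with slope $\xi_i$. For the optimal $t$, (8) has $\omega=\lambda\Lambda_i$. So these pieces need $\{c_2/2+o(1)\}L^2$ components.

*Step 4: assembly.* Write $f=q+hI_{[\beta_1,\beta_2]}$, with $q=0$ in case (b). Put

$$r=\tfrac14\min\{1,\beta_2-\beta_1\},\qquad\sigma_0=L^{-2/3},\qquad K=\phi(\cdot;0,2\sigma_0),\qquad\zeta=I_{[-r,r]}*K.$$

Let $x_1=x-\beta_1$ and $x_2=\beta_2-x$. Up to an error negligible in $L^1$ and $L^2$,

$$f=h\sum_{j=1}^2\zeta(x_j)\{a+I_{(0,\infty)}(x_j)\}+\Big\{q-ah\sum_{j=1}^2\zeta(x_j)\Big\}+hI_{[\beta_1+r,\beta_2-r]}*K .$$

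Take $a=0$ in case (b), and a small fixed $a>0$ in case (a). The middle term is then the convolution of $K$ with a nonnegative function. Indeed $q=q^\circ*K$, where the mixture $q^\circ$ tends uniformly to $q$.

By (9), we may replace $\zeta\cdot(a+I_{(0,\infty)})$ with $m_{\rm in}+\zeta m_{\rm out}$. The error is $n^{-1/2+o(1)}$ in $L^2$, and it is negligible outside $[-1,1]$. Discretize both copies of $m_{\rm in}$ by Step 1.

A product of two normal densities with standard deviations at least $2\sigma_0$ is a multiple of one with standard deviation at least $\sigma_0$. Therefore all remaining terms add up to $\phi(\cdot;0,\sigma_0)*\nu$ for some $\nu\ge0$. This measure has bounded mass, and negligible mass outside $[-L^{0.6},L^{0.6}]$.

We discretize $\nu$ by local moment matching, as in Ma et al. (2024). Cut that interval into cells of length at most $\sigma_0\sqrt L$, and use $N=\lceil L^{1.1}\rceil$ Gauss nodes in each. This takes $o(L^2)$ components. The $j$-th derivative of $\phi(\cdot;0,\sigma_0)$ has $L^1$ and $L^2$ norms at most $\sigma_0^{-j-1}\sqrt{j!}$. By Taylor's formula the error is at most $C\sigma_0^{-1}L^N/\sqrt{(2N)!}$, which is negligible.

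In case (b), the components from $m_{\rm in}$ satisfy $\mu+\gamma\sigma\le1$, because $T_0\to0$ and $\min_i\xi_i\to\infty$. Any other component that violates this inequality puts a fixed fraction of its mass beyond $1$. Such components therefore have total weight at most $n^{-1/2+o(1)}$. Their standard deviation is $\sigma_0$, so deleting them preserves the error bounds. ∎

### Auxiliary lemmas

Let $\Omega(s)=\inf_{0<t<\pi/4}\{1+sJ(t)\}/t$.

**Lemma 1** *We have $\psi(0)=8/\pi$, and $\psi(s)=\lambda$ for $s\ge1/9$. For $0\le s\le1$,*

$$\Omega(s)+\frac4\pi(1-s)\ge\psi(s).$$

*Proof* Since $t(1-\tan^2t)\le t-t^3\le2/\sqrt{27}<\pi/8$, we have $\lambda>8/\pi$. Taking $t=1/2$ gives $\lambda<2.86<\frac8\pi\cdot\frac{17}{15}$. This proves the first two assertions.

The left side of the inequality is concave in $s$. It equals $8/\pi$ at $0$ and $\lambda$ at $1$. It therefore suffices to show that it is at least $\frac8\pi\cdot\frac{17}{15}$ at $s=1/9$.

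We have $J(t)\ge1/(\pi-4t)-1/2$. With $z=4t/\pi$, this gives

$$\frac\pi4\Omega(s)\ge\inf_{0<z<1}\Big\{\frac{1-s/2+s/\pi}{z}+\frac{s/\pi}{1-z}\Big\}=\Big(\sqrt{1-s/2+s/\pi}+\sqrt{s/\pi}\Big)^2 .$$

At $s=1/9$ the right side exceeds $1.38$, and $1.38+8/9>34/15$. ∎

For a mixture $g=\sum_jw_j\phi(\cdot;\mu_j,\sigma_j)$, a polynomial $P$ and $v\ge0$, define

$$\tilde g(x,v)=\sum_{\sigma_j^2>v}w_j\phi\Big(x;\mu_j,\sqrt{\sigma_j^2-v}\Big),\qquad\tilde P(x,v)=\mathrm E\,P(x+\mathrm i\sqrt vZ),$$

where $Z$ is standard normal. The points $(\mu_j,\sigma_j^2)$ are the *poles* of $g$. Away from the poles, both functions are smooth and satisfy

$$\partial_vw+\tfrac12\partial_x^2w=0.\tag{11}$$

The graph of a Brownian motion $B_v$ almost surely avoids the poles. Hence $\tilde g(B_v,v)$ is a continuous nonnegative local martingale, and so a supermartingale. The process $\tilde P(B_v,v)$ is a martingale.

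**Lemma 2** *For $\omega,T>0$ there is a real solution $R_\omega$ of (11) on $v>0$ that extends continuously to $x>0$, $v=0$, with*

$$R_\omega(x,0)=\cos(\omega\log x)e^{-x/T}.$$

*It has the following properties, with $C$ absolute.*

1. *If $S\ge0$ and $x\ge\sqrt{2(S+1)v}$, then*
$$|R_\omega(x,v)|\le C\sqrt{S+1}\;e^{-\sqrt v/T}\sup_{0\le t<\pi/4}e^{\omega t-SJ(t)}.$$
2. *Fix a small $\varepsilon>0$. If $L$ is large, $\omega\le2L$ and $x\ge-4\varepsilon\sqrt{Lv}$, then*
$$|R_\omega(x,v)|\le e^{-\sqrt v/T}e^{\pi\omega/4+C\varepsilon L}.$$

*Proof* In the right half-plane, $F(z)=\cos(\omega\log z)e^{-z/T}$ satisfies $|F(z)|\le e^{\omega|\arg z|-\operatorname{Re}z/T}$. Set

$$R_\omega(x,v)=\frac1{\mathrm i\sqrt{2\pi v}}\int F(z)e^{(z-x)^2/2v}\,dz,$$

integrating upwards along any vertical line in that half-plane. This solves (11). For $x>0$ it equals $\mathrm E\,F(x+\mathrm i\sqrt vZ)$, which gives the boundary values.

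For part 1, deform the contour to the hyperbola $z=x(a+\mathrm iy)$, where $a=\frac12+\sqrt{\frac14+y^2}$. With $t=|\arg z|$, we have $a-1=J(t)$ and $\operatorname{Re}(z-x)^2=-x^2J(t)$. Also $\operatorname{Re}z\ge\sqrt v$ and $|dz|\le\sqrt2\,x\,dy$. Put $S^*=x^2/2v\ge S+1$. After extracting the supremum and $e^{-\sqrt v/T}$, what remains is at most

$$C\sqrt{S^*}\int e^{-(S^*-S)(a-1)}dy\le C\sqrt{S^*/(S^*-S)}\le C\sqrt{S+1}.$$

For part 2, the range $x\ge4\varepsilon\sqrt{Lv}$ is covered by part 1 with $S=0$. Otherwise use the rays $z=\sqrt v\,(1+re^{\pm\mathrm i(\pi/4+\varepsilon)})$, $r\ge0$. On them $|\arg z|\le\pi/4+\varepsilon$ and $\operatorname{Re}z\ge\sqrt v$. With $y=1-x/\sqrt v$,

$$\operatorname{Re}(z-x)^2/v\le y^2+2|y|r-\varepsilon r^2\le C\varepsilon L-\varepsilon r^2/2 .$$

Integration gives the bound. ∎

**Lemma 3** *Let $\chi$ be continuous on $[0,V]$, with a graph that avoids the poles of $g$. Let $P$ have degree at most $D$. Let $R$ be bounded and continuous on $\{x\ge\chi(v),\,0\le v\le V\}$ and solve (11) in its interior. Put $w=\tilde P+R-\tilde g$. Suppose that, for some $\delta>0$:*

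- *$w>\delta$ on the graph of $\chi$;*
- *$|R(x,V)|\le\delta$ for $x\ge\chi(V)$;*
- *there are points $\chi(0)<z_0<x_1<z_1<\dots<x_N<z_N$ with $w(z_i,0)>\delta$ and $w(x_i,0)<-\delta$.*

*Then*

$$N\le\#\{j:\sigma_j^2\le V,\ \mu_j>\chi(\sigma_j^2)\}+\#\{j:\sigma_j^2>V\}+D .$$

*Proof* Start a Brownian motion at $z_i$, and stop it on meeting $\chi$ or at time $V$. Along it, $w$ is a continuous submartingale that starts above $\delta$. By optional stopping, it stays above $\delta$ with positive probability.

Choose such a path that avoids the poles, and continue it along $\chi$ if it meets $\chi$. Order these $N+1$ paths pointwise. We get continuous curves $\chi_0\le\dots\le\chi_N$ with $\chi_i(0)=z_i$. They avoid the poles, and $w>\delta$ on them.

The $N$ regions $\{\chi_{i-1}(v)<x<\chi_i(v),\ 0\le v\le V\}$ are disjoint. Suppose that the $i$-th contains no pole. Then $w$ is a bounded martingale along Brownian motion started at $x_i$ and stopped on exit or at $V$. Its mean is below $-\delta$, so $w(x,V)<-\delta$ for some $x$ between $\chi_{i-1}(V)$ and $\chi_i(V)$.

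Since $|R(\cdot,V)|\le\delta$, the function $(\tilde P-\tilde g)(\cdot,V)$ changes sign at least twice between these two points. By (Z), there are at most $\#\{j:\sigma_j^2>V\}+D$ such regions. ∎

**Lemma 4** *Let $\xi\ge1$ and $0<\eta\le1$. Put $\xi_j=(\mu_j-x_1)/\sigma_j$, and suppose that $|\xi-\xi_j|\ge\eta$ for all $j$. Then, for all $v\ge0$,*

$$\tilde g(x_1+\xi\sqrt v,v)\le4\xi\eta^{-1}e^{\xi^2/2}g(x_1).$$

*Proof* Let $r=\sqrt v/\sigma_j<1$. The $j$-th term equals $w_j\phi(x_1;\mu_j,\sigma_j)e^{\xi^2/2}$ multiplied by

$$\frac1{\sqrt{1-r^2}}\exp\Big\{-\frac{(\xi-r\xi_j)^2}{2(1-r^2)}\Big\}\le\min\Big\{\frac1{\sqrt{1-r^2}},\frac1{|\xi-r\xi_j|}\Big\}.$$

If $1-r\ge\eta/(4\xi)$, use the first bound. Otherwise $|\xi-r\xi_j|\ge r\eta-(1-r)\xi\ge\eta/2$, and we use the second. ∎

### Proof of Proposition 5

We group the components into windows by size. In most windows, we use Lemma 3 to count disjoint sets of poles for the two sides of the jump.

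Fix a small $\varepsilon>0$. Constants written $C$ do not depend on $\varepsilon$.

*Step 1: localization.* For an offset $\zeta\in[0,1)$ put

$$T_i=n^{-y_1-(i+\zeta)\varepsilon^3},\qquad\tau_i=n^{-\varepsilon^4}T_i,\qquad\delta_i=(nT_{i+2})^{-1/2},\qquad\Lambda_i=\log(n^{-b}/\delta_i).$$

We consider the indices $i\ge0$ with $T_{i+2}\ge n^{-y_2}$. For these, $\delta_i\ge n^{-1/2}$ and $\varepsilon L<\Lambda_i\le(1-y_1)L/2$.

Let $g_i$ be the sum of the $k_i$ components with size in $(T_{i+1},T_i]$. Let $m_i$ of them have size greater than $\tau_i$. By averaging over $\zeta$, we can ensure that $\sum_im_i\le C\varepsilon L^2$.

Let $Q_i$ be $p$ minus the sum of all components of size greater than $T_i$. A normal density of size greater than $T$ is bounded by $C/T$ on the complex disc $|z|\le T/8$. To check this, treat the cases $\sigma\ge T/2$ and $|\mu|\ge T/2$ separately. By Cauchy's estimates, the Taylor polynomial $P_i$ of $Q_i$ of degree $D=\lceil3\varepsilon^{-4}\rceil$ is within $1/n$ of $Q_i$ on $[-\tau_i,\tau_i]$. Components of size at most $T_{i+1}$ contribute at most $1/n$ where $|x|\ge LT_{i+1}$.

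Call $x\in[-\tau_i,\tau_i]$ *good* if $|g-p-hI_{(0,\infty)}|\le\delta_i$ at $x$. By (5), the other points have measure at most $T_{i+1}/L^2$. At good points,

$$P_i+hI_{(0,\infty)}-g_i\ge-2\delta_i,\quad\text{and}\quad|P_i+hI_{(0,\infty)}-g_i|\le2\delta_i\ \text{ if }|x|\ge LT_{i+1}.\tag{12}$$

*Step 2: the available background.* Put $a_i=\max_{[-\tau_i,0]}Q_i$ and $A_i=\max\{a_i,\delta_i\}$. The sequence $a_i$ is nonincreasing, and $a_0\le n^{-u+o(1)}$ by (6).

Discard the windows with $a_i>\delta_i$ and $a_{i+1}<n^{-\varepsilon^2}a_i$. Since $\delta_i\ge n^{-1/2}$, there are at most $\varepsilon^{-2}$ of them.

Fix a remaining window. Drop the index from $P,A,\delta,\Lambda,\tau$, and put $V=\tau^2$. By (12), $|P|\le2A$ at the good points of $[-\tau,0)$, which have measure at least $\tau/2$. The Remez inequality then bounds the coefficients of $P$, as a polynomial in $x/\tau$, by $C_\varepsilon A$. Hence

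$$|\tilde P(x,v)|\le C_\varepsilon A(1+|x|/\tau)^D\quad\text{for }v\le V.\tag{13}$$

Define $S=\log_+(n^{-b}/A)$. Then $0\le S\le\Lambda$, and $S/\Lambda\ge\min\{1,s\}-o(1)$.

*Step 3: a central curve.* Suppose that $A>\delta$, and put $\Delta=n^{-\varepsilon^2}A/3$. Let $x_0$ maximize $Q_{i+1}=Q_i-g_i$ on $[-\tau_{i+1},0]$. Since the window was not discarded, $(P-g_i)(x_0)\ge2\Delta$.

Start a Brownian motion at $x_0$. Let $\mathcal E$ be the event that the submartingale $(\tilde P-\tilde g_i)(B_v,v)$ stays above $\Delta$ on $[0,V]$. Optional stopping, $\tilde g_i\ge0$ and (13) give

$$2\Delta\le\Delta+\mathrm E\big[|\tilde P(B_V,V)|;\mathcal E\big]\le\Delta+C_\varepsilon A\Pr(\mathcal E)^{1/2}.$$

Thus $\Pr(\mathcal E)\ge n^{-2\varepsilon^2}/C_\varepsilon$.

On the other hand, the probability that $|B_v-x_0|>T_{i+1}+4\varepsilon\sqrt{Lv}$ for some $v\le V$ is at most $CLn^{-4\varepsilon^2}$. This follows from the reflection principle, applied up to time $T_{i+1}^2/(16\varepsilon^2L)$ and on the $O(L)$ dyadic intervals after it.

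The second probability is smaller than the first. So there is a continuous curve $\chi$, avoiding the poles, with

$$|\chi(v)|\le2T_{i+1}+4\varepsilon\sqrt{Lv},\qquad(\tilde P-\tilde g_i)(\chi(v),v)>\Delta\qquad(0\le v\le V).\tag{14}$$

*Step 4: a parabola.* Suppose that $S\ge\varepsilon L$, so that $A=n^{-b}e^{-S}$. Take a good point $x_1\in[-T_{i+1},0)$. By (12), $g_i(x_1)\le4A$.

Let $\xi_*=\sqrt{2(1-\varepsilon)S+2}$. Choose $\xi\in[\xi_*,\xi_*+1]$ at distance at least $L^{-3}$ from all $(\mu_j-x_1)/\sigma_j$. The parabola $x=x_1+\xi\sqrt v$, $0\le v\le V$, avoids the poles. By Lemma 4 and (13), both $\tilde g_i$ and $|\tilde P|$ are $o(n^{-b})$ on it.

If $S<\varepsilon L$, then $S<\Lambda$ and so $A>\delta$. At least one of the two curves is therefore defined. Let $\chi_+$ be the pointwise maximum of those that are defined. Then

$$\tilde P+h-\tilde g_i\ge n^{-b}/2\quad\text{on the graph of }\chi_+.\tag{15}$$

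*Step 5: counting.* For a sufficiently large absolute constant $C_1$, put

$$\omega_+=\begin{cases}(1-\varepsilon)\Lambda\,\Omega(S/\Lambda)&\text{if }S\ge\varepsilon L,\\ \frac4\pi\Lambda-C_1\varepsilon L&\text{otherwise,}\end{cases}\qquad\omega_-=\frac4\pi(\Lambda-S)-C_1\varepsilon L .$$

Both are at most $2L$. A side with nonpositive frequency is omitted. If $\omega_->0$, then $A>\delta$, so $\chi$ is defined.

Take $T=\tau/L^2$ in Lemma 2, and set

$$R_\pm(x,v)=20\,\delta\,R_{\omega_\pm}(3T_{i+1}\pm x,v).$$

We apply Lemma 3 to $g_i$ twice. To the right of $\chi_+$ we use $P+h$ and $R_+$. To the left of $\chi$ we use, after reflection, $P$ and $R_-$. Its three conditions are checked as follows.

*On the curves.* If $S\ge\varepsilon L$, part 1 of Lemma 2, with $(1-\varepsilon)S$ in place of $S$, gives $|R_+|\le C\sqrt L\,\delta e^{(1-\varepsilon)\Lambda}$ to the right of $\chi_+$. This is $o(n^{-b})$. If $S<\varepsilon L$, part 2 gives $|R_+|=o(n^{-b})$. Since $A\ge\delta e^{\Lambda-S}$, part 2 also gives $|R_-|+\delta=o(\Delta)$ to the left of $\chi$. Now use (14), (15) and $\delta=o(n^{-b})$.

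*At time $V$.* The factor $e^{-\sqrt V/T}=e^{-L^2}$ ensures that $|R_\pm|\le\delta$.

*At time $0$.* Let $z=3T_{i+1}\pm x$ range over $[2LT_{i+1},T]$. Each full interval on which $|\cos(\omega_\pm\log z)|\ge1/2$ is longer than $T_{i+1}/L^2$, so it contains a good point. There $|R_\pm|\ge10\delta/e>3\delta$. By (12), we obtain the required alternation with

$$N_\pm\ge\frac{\omega_\pm}{2\pi}(1-2\varepsilon)\varepsilon^3L-3.$$

The two regions contain disjoint sets of poles, so Lemma 3 gives

$$N_++N_-\le k_i+2m_i+2D.$$

We also have $\omega_++\omega_-\ge\Lambda\psi(S/\Lambda)-C\varepsilon L$. This follows from Lemma 1 if $S\ge\varepsilon L$, and from the definition of $\psi$ otherwise. Since $\psi$ is nondecreasing and continuous,

$$k_i+2m_i\ge\frac{\varepsilon^3L}{2\pi}\{\psi(s)\Lambda_i-C\varepsilon L\}$$

for large $n$.

Finally, sum over the windows that were not discarded. The discarded ones cover a range of exponents of length at most $\varepsilon$. Therefore

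$$\sum_ik_i\ge\Big\{\frac{\psi(s)}{4\pi}\int_{y_1}^{y_2}(1-2b-y)\,dy-C\varepsilon\Big\}L^2 .$$

Since $\varepsilon$ is arbitrary, the proof is complete. ∎
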